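\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathop{\mathbf{E}}\nolimits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\thr}{threshold}
\DeclareMathOperator{\poly}{poly}

\title{A Short Convergence Proof for Neural Sparse Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Sparse coding} asks for a dictionary in which each data vector is a combination of a few columns. Arora, Ge, Ma and Moitra showed that a neurally plausible rule, started near an incoherent $n\times m$ dictionary, converges geometrically to column-wise error $O(\sqrt{k/n})$, using $\widetilde O(mk)$ samples of sparsity $k$ per step. We give a short proof of their theorem. One coarse bound on the spectral norm of the sampling noise, independent of the current error, keeps the iterates in a fixed neighborhood of the dictionary. Inside it, convergence follows from the bias--variance identity. This removes both the approximate gradient descent framework and the column-wise concentration argument of the original proof. It also improves the final error to $O(1/\sqrt n)$ in root mean square.
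\end{abstract}

\section{Introduction}

In \emph{sparse coding}, also called \emph{dictionary learning}, we observe vectors $y\in\R^n$, each a combination of a few columns of an unknown matrix $A^*$, and we want to recover that matrix. Olshausen and Field~\cite{OF} proposed the problem as a model of learning in the visual cortex. Their heuristic alternates between decoding the samples with the current estimate and moving the estimate so as to shrink the residuals.

Arora, Ge, Ma and Moitra~\cite{AGMM}, henceforth AGMM, proved convergence for a rule of this kind (Algorithm~\ref{alg} below). It decodes by thresholding. It then changes each entry of the estimate by the product of one residual coordinate and one decoded sign, an update local enough for a synapse to perform. The rule takes two lines to state, but its analysis occupies three sections and two appendices. Here we give a much shorter one.

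\paragraph{Staying Close vs Getting Closer.}
A convergence proof must keep the iterates close enough to $A^*$ for decoding to work, and it must show that they get closer. AGMM prove that, with high probability, the sampling noise in every column is small compared with the current error. They control the spectral norm of the iterates by a second concentration argument. We observe that the second argument makes the first unnecessary. A bound on the spectral norm of the noise is a bound on all its columns, and although it is far too weak to give the final accuracy, it is enough for staying close. Getting closer then requires only a second moment.

\subsection{Earlier Work}

The closest work is \cite{AGMM} itself. The algorithm, the decoding lemma and the formula for the expected update are theirs. So are the ideas of maintaining a spectral norm bound with the matrix Bernstein inequality and of estimating the second moment of the residual. We prove what we need of these from scratch.

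Their framework appears in Moitra's textbook~\cite{Moitra}, and their analysis has been adapted to sparse dictionaries~\cite{NWH}, to incomplete samples~\cite{NSH}, and to a decoder that removes the bias~\cite{NOODL}. Nguyen, Wong and Hegde~\cite{NWH} also report that $\widetilde O(m)$ noiseless samples per step suffice when supports are uniformly random. Related algorithms are analyzed by Schnass~\cite{Schnass}, Chatterji and Bartlett~\cite{CB}, and Ruetz and Schnass~\cite{RS}. We know of no earlier finite-sample proof of the AGMM theorem that avoids column-wise concentration.

We borrow two further devices. Schnass~\cite{Schnass} compares thresholding with an oracle that knows the true support and signs. Tracking an expected error only while the iterates remain in a good region is standard in the study of stochastic gradient methods; see for example \cite{JKN}.

\subsection{Model, Notation and Result}\label{sec:model}

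We write $A_i$ for the $i$th column of $A$ and $A_S$ for the columns indexed by $S$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $P_S$ is the projection onto the coordinates in $S$. Throughout, $n$ is large. An event has \emph{very high probability} if it fails with probability $n^{-\Omega(\log n)}$, so we may intersect polynomially many such events.

\paragraph{The Model.}
As in the analysis of AGMM, samples are noiseless: $y=A^*x^*$, where $x^*\in\R^m$ is random with support $S$. We assume the following.
\begin{itemize}
\item[(M1)] $|S|\le k$, $\Pr[i\in S]=\Theta(k/m)$, and $\Pr[i,j\in S]=O(k^2/m^2)$ for $i\ne j$.
\item[(M2)] $|x^*_i|\ge C$ for $i\in S$, where $C>0$ is a constant.
\item[(M3)] Given $S$, the nonzero entries are pairwise independent, have mean zero, and form a subgaussian vector: $\Pr[\,|\inner{v,x^*}|>t\|v_S\|\mid S\,]\le 2e^{-\Omega(t^2)}$ for all $v\in\R^m$ and $t>0$.
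\item[(M4)] $A^*$ has unit columns with $|\inner{A^*_i,A^*_j}|\le\mu/\sqrt n$ for $i\neq j$, where $\mu\ge1$. Moreover $\|A^*\|=O(\sqrt{m/n})$, $m=O(n)$ and $k=O(\sqrt n/(\mu\log n))$.
\end{itemize}
These are the assumptions of AGMM in the form in which they use them.\footnote{Their Section 3 uses that the entries have mean zero given $S$, their Appendix A uses the tail bound for linear combinations, and their Section 4.2 uses $k=O(\sqrt n/\log n)$. Numbering refers to the arXiv version.} They imply $m=\Theta(n)$, $1\le\|A^*\|=O(1)$ and $k=o(\sqrt m)$. Applying (M3) to each row of a matrix $M$ that depends only on $S$ gives
\begin{equation}\label{eq:frob}
\E\big[\|Mx^*_S\|^2\mid S\big]=O(\|M\|_F^2).
\end{equation}

In the variance computation of their Appendix D, AGMM also use
\begin{equation}\label{eq:triple}
\Pr[j,\ell\in S\mid i\in S]=O(k^2/m^2)\qquad\text{for distinct } i,j,\ell,
\end{equation}
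which is not listed in their model. To cover the model both with and without \eqref{eq:triple}, let $G_S={A^*_S}^TA^*_S-I$ and define the \emph{average incoherence} $\bar\mu$ by
\[
\max_i\ \E\big[\|G_S\|_F^2\mid i\in S\big]=\bar\mu^2k^2/n .
\]
We always have $\bar\mu\le\mu$. Under \eqref{eq:triple} we have $\bar\mu=O(1)$: separating the pairs of columns that contain $i$ from those that do not bounds the expectation by
\[
O(k/m)\,\|{A^*}^TA^*_i\|^2+O(k^2/m^2)\,\|{A^*}^TA^*\|_F^2=O(k^2/n).
\]

A matrix $A$ is \emph{$(\delta,2)$-near} to $A^*$ if, after permuting its columns and changing their signs, $\|A_i-A^*_i\|\le\delta$ for all $i$ and $\|A-A^*\|\le2\|A^*\|$. The algorithm commutes with permutations and sign changes, so we assume that none are needed.

\paragraph{Main Theorem.}
We prove the main theorem of AGMM (their Theorem 2, stated formally as Theorem 9).

\begin{theorem}\label{thm:intro}
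Assume (M1)--(M4), together with either \eqref{eq:triple} or $\mu^2=\widetilde O(k)$. Start Algorithm~\ref{alg} from a matrix that is $(\delta,2)$-near to $A^*$, where $\delta\le1/\log n$. Then the column-wise error, measured in root mean square, decreases geometrically until it is $O(\sqrt{k/n})$. Each step uses $p=\widetilde O(mk)$ samples and $O(mnp)$ time.
\end{theorem}

Theorem~\ref{thm:main} is the precise statement. The expectation there is conditioned on an event of very high probability, and the initial errors of all the columns enter the bound for each one. Like \eqref{eq:triple}, these two features are present in the proof of AGMM but not in their printed statement. Appendix~\ref{app:examples} shows that none of the three can simply be dropped. We do not treat their other update rules or their initialization procedure.

\section{Our Approach, and an Overview}

We first replace the decoder by an oracle that knows the true support and signs. Near $A^*$ the two agree on every sample with very high probability (Lemma~\ref{lem:decode}). Decoding errors therefore cost one union bound and never enter an expectation. An oracle step takes $A$ to $A^+=\bar A+N$, where $\bar A$ is the mean and $N$ is the noise. We make three estimates.

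\begin{itemize}
\item \emph{The mean contracts} (Lemma~\ref{lem:mean}). Up to a bias of $O(k/m)$, the error in each column is multiplied by an explicit symmetric matrix of norm less than one. This replaces the framework of correlated directions and its randomized version in Sections 2, 4.1 and D.1 of \cite{AGMM}.

\item \emph{The noise has spectral norm $o(1/\log n)$} (Lemma~\ref{lem:stay}). After factoring out $A^*$ and $A$, a sample contributes only to an $S\times S$ block, and this alone bounds the matrix variance. The estimate does not use that the residual is small.

\item \emph{The noise in a column has small variance} (Lemma~\ref{lem:variance}). This gives a linear recursion for the mean square errors, and replaces the error-dependent tail bounds in Appendix D of \cite{AGMM}.
\end{itemize}
The only result that we quote is the matrix Bernstein inequality.

\section{The Neural Algorithm and Its Oracle Version}

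Below, $\thr_{C/2}$ sets to zero the coordinates of magnitude less than $C/2$, and $\sgn$ acts on each coordinate, with $\sgn(0)=0$.\footnote{The update is printed in \cite{AGMM} with the opposite sign. We use the descent direction, which is the one they analyze.}

\begin{algorithm}[ht]
\caption{The Update Rule of Arora, Ge, Ma and Moitra}\label{alg}
\smallskip
\textbf{For} $s=0,1,\dots,T-1$, draw fresh samples $y^{(1)},\dots,y^{(p)}$ and
\begin{align*}
\textbf{Decode: }\ & x^{(t)}=\thr_{C/2}\big((A^s)^Ty^{(t)}\big)\quad\text{for } t=1,\dots,p\\
\textbf{Update: }\ & A^{s+1}=A^s+\frac{\eta}{p}\sum_{t=1}^p\big(y^{(t)}-A^sx^{(t)}\big)\sgn(x^{(t)})^T
\end{align*}
\end{algorithm}

Put $w_i=\eta\E|x^*_i|$, and note that $\E|x^*_i|=\Theta(k/m)$. As in \cite{AGMM}, the learning rate is $\eta=\Theta(m/k)$ with a small enough constant. For us it suffices that
\begin{equation}\label{eq:rate}
4\tau\le w_i\le 1/2\qquad\text{for all $i$ and some constant }\tau>0 .
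\end{equation}
In particular $\tau\le1/8$. Implicit constants may depend on $\tau$.

\begin{theorem}\label{thm:main}
Assume (M1)--(M4) and \eqref{eq:rate}. Let $A^0$ be $(\delta,2)$-near to $A^*$ with $\delta\le1/\log n$, let $p\ge mk\log^7n$, and let $p,T\le\poly(n)$. There is an event $\cG$ of very high probability such that, for every $i$ and every $s\le T$,
\[
\E\big[\|A^s_i-A^*_i\|^2\mid\cG\big]\le(1-\tau)^s\delta^2+O\Big(\frac{k^2}{n^2}+\frac{\bar\mu^2k}{p}\Big).
\]
Moreover, $\delta^2$ may be replaced here by $\|A^0_i-A^*_i\|^2+O(m/p)\,\delta^2$.
\end{theorem}

Theorem~\ref{thm:intro} follows by taking $p=\lceil m(k+\bar\mu^2)\log^7n\rceil=\widetilde O(mk)$. The last term is then $O(1/n)$, which is better than the required $O(k/n)$, and each sample is processed in time $O(mn)$.

We will work in the \emph{basin}
\[
\cB=\Big\{A:\ \max_i\|A_i-A^*_i\|\le 1/\log n\ \text{ and }\ \|A\|\le\|A^*\|/\tau\Big\}.
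\]
It contains $A^0$ because $\|A^0\|\le3\|A^*\|$. In each of the four lemmas below, $A$ is a fixed matrix in $\cB$, so that $\|A\|=O(1)$, and we write $\Delta=A-A^*$. All bounds are uniform in $A$.

\begin{lemma}\label{lem:decode}
With very high probability, $\thr_{C/2}(A^Ty)$ equals $P_SA^Ty$ and has the same signs as $x^*$.
\end{lemma}

\begin{proof}
The $j$th coordinate of $A^Ty-x^*$ is $\inner{v,x^*}$, where $v=({A^*}^TA^*_j-e_j)+{A^*}^T\Delta_j$. By (M4),
\[
\|v_S\|\le\mu\sqrt{k/n}+\|A^*\|\,\|\Delta_j\|=O(1/\log n).
\]
So (M3) gives $\|A^Ty-x^*\|_\infty<C/2$ with very high probability. Both claims now follow from (M2).
\end{proof}

Accordingly, for each sample we define
\[
\tilde x=P_SA^Ty,\qquad \sigma=\sgn(x^*),\qquad r=y-A\tilde x=(I-A_SA_S^T)A^*x^* .
\]
The \emph{oracle step} from $A$, its mean and its noise are
\[
A^+=A+\frac\eta p\sum_{t=1}^p r^{(t)}(\sigma^{(t)})^T,\qquad \bar A=\E A^+,\qquad N=A^+-\bar A .
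\]

\section{Analysis of the Oracle Step}

\subsection{Contracting in Expectation}

\begin{lemma}\label{lem:mean}
We have $\|\bar A\|\le(1-2\tau)\|A\|+\|A^*\|$, and $\|\bar A_i-A^*_i\|\le(1-2\tau)\|\Delta_i\|+O(k/m)$ for all $i$.
\end{lemma}

\begin{proof}
Let $\lambda_i=\inner{A_i,A^*_i}=1+\inner{\Delta_i,A^*_i}$, which lies in $[1/2,3/2]$. For $j\ne i$ let $w_{ij}=\eta\E[|x^*_i|\one_{j\in S}]$, which is $O(k/m)$ by (M1) and (M3). Since the entries are pairwise independent and centered given $S$, we have $\E[x^*\sigma_i\mid S]=\E[|x^*_i|\mid S]\,e_i$. Expanding $A_SA_S^T=\sum_{j\in S}A_jA_j^T$, we obtain
\begin{equation}\label{eq:mean}
\bar A_i=A_i+\eta\E\big[|x^*_i|(I-A_SA_S^T)\big]A^*_i=(1-w_i\lambda_i)A_i+w_iA^*_i-B_i,
\end{equation}
where $B_i=\sum_{j\ne i}w_{ij}A_jA_j^TA^*_i$ has norm at most $\max_jw_{ij}\|A\|^2=O(k/m)$.

The matrix $B$ with these columns has $\|B\|\le\|B\|_F=O(k/\sqrt m)\le\|A^*\|/2$. By \eqref{eq:rate} we have $w_i\le1/2$ and $1/4\le1-w_i\lambda_i\le1-2\tau$. The first claim now follows from \eqref{eq:mean}. For the second, subtract $A^*_i$ from \eqref{eq:mean}:
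\[
\bar A_i-A^*_i=\big[(1-w_i\lambda_i)I-w_iA^*_i{A^*_i}^T\big]\Delta_i-B_i .
\]
The matrix in brackets is symmetric. Its eigenvalues $1-w_i\lambda_i$ and $1-w_i\lambda_i-w_i$ lie in $[-1/4,1-2\tau]$, so its norm is at most $1-2\tau$.
\end{proof}

\subsection{Staying in the Basin}

\begin{fact}[Matrix Bernstein {\cite[Corollary 6.2.1]{Tropp}}]\label{fact}
Let $Z$ be a random $d_1\times d_2$ matrix with $\|Z\|\le R$ and $\|\E ZZ^T\|,\|\E Z^TZ\|\le V$. The average $\widehat Z$ of $p$ independent copies of $Z$ satisfies, for all $u>0$,
\[
\Pr\big[\|\widehat Z-\E Z\|\ge u\big]\le(d_1+d_2)\exp\Big(\frac{-pu^2/2}{V+2Ru/3}\Big).
\]
\end{fact}

Suppose that $d_1,d_2=O(n)$ and $V=O(R^2k/m)$, and take $u=R\sqrt{k/(mp)}\,\log n$. Our choice of $p$ gives $Ru\le R^2k/m$, so the exponent is $-\Omega(\log^2n)$. Hence with very high probability
\begin{equation}\label{eq:bernstein}
\eta\,\|\widehat Z-\E Z\|=O\big(R\sqrt{m/(kp)}\,\log n\big).
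\end{equation}

\begin{lemma}\label{lem:stay}
With very high probability, $\|N\|=o(1/\log n)$ and $A^+\in\cB$.
\end{lemma}

\begin{proof}
We have $r\sigma^T=A^*(x^*\sigma^T)-A(\tilde x\sigma^T)$, and $\|A^*\|,\|A\|=O(1)$. To bound $N$ it is therefore enough to bound $\eta$ times the sampling error in the average of $z\sigma^T$, for $z=x^*$ and for $z=\tilde x$.

In both cases $z$ is supported on $S$, and given $S$ each of its coordinates is $\inner{v,x^*}$ for some $v$ of norm $O(1)$. By (M3), $\E\|z\|^2=O(k)$ and the event $\cF=\{\|z\|_\infty\le\log n\}$ has very high probability. So we may replace $z\sigma^T$ by $Z=z\sigma^T\one_{\cF}$. With very high probability this changes none of the $p$ samples, and by Cauchy--Schwarz it moves the mean by at most $(k\E\|z\|^2\Pr[\cF^c])^{1/2}=n^{-\omega(1)}$.

The matrix $Z$ vanishes outside $S\times S$ and has norm at most $R=k\log n$. Therefore
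\[
ZZ^T\preceq R^2P_S,\qquad Z^TZ\preceq R^2P_S,\qquad\text{while}\qquad \E P_S\preceq O(k/m)\,I .
\]
Now \eqref{eq:bernstein} gives $\|N\|=O(\sqrt{mk/p}\,\log^2n)=o(1/\log n)$. Since $\|N_i\|\le\|N\|$ for every $i$, Lemma~\ref{lem:mean} yields
\[
\|A^+_i-A^*_i\|\le\frac{1-2\tau+o(1)}{\log n}\qquad\text{and}\qquad\|A^+\|\le\frac{\|A^*\|}{\tau}-\|A^*\|+o(1).
\]
Thus $A^+\in\cB$.
\end{proof}

\subsection{Contracting in Mean Square}

Let $\pi_{ij}=\Pr[j\in S\mid i\in S]/k$. Then $\sum_j\pi_{ij}\le1$, because $|S|\le k$.

\begin{lemma}\label{lem:variance}
There are $\theta=O(m/p)$ and $\beta=O(k^2/n^2+\bar\mu^2k/p)$, not depending on $A$, such that for all $i$,
\[
\E\|A^+_i-A^*_i\|^2\le(1-2\tau)\|\Delta_i\|^2+\theta\sum_j\pi_{ij}\|\Delta_j\|^2+\beta .
\]
\end{lemma}

\begin{proof}
The left side equals $\|\bar A_i-A^*_i\|^2+\E\|N_i\|^2$. By convexity, $((1-2\tau)a+b)^2\le(1-2\tau)a^2+b^2/(2\tau)$. So Lemma~\ref{lem:mean} bounds the first term by $(1-2\tau)\|\Delta_i\|^2+O(k^2/n^2)$.

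For the second term, the identity $A_S^TA^*_S=I+G_S+\Delta_S^TA^*_S$ gives
\begin{equation}\label{eq:residual}
r=-M_Sx^*_S,\qquad M_S=\Delta_S+A_S\Delta_S^TA^*_S+A_SG_S,\qquad \|M_S\|_F=O(\|\Delta_S\|_F+\|G_S\|_F),
\end{equation}
where we used $\|A\|,\|A^*\|=O(1)$. The samples are independent and $\sigma_i^2=\one_{i\in S}$, so by \eqref{eq:frob},
\begin{align*}
\E\|N_i\|^2\le\frac{\eta^2}{p}\E\big[\|r\|^2\one_{i\in S}\big]
&\le O\Big(\frac m{kp}\Big)\E\big[\|\Delta_S\|_F^2+\|G_S\|_F^2\mid i\in S\big]\\
&\le O\Big(\frac mp\Big)\Big(\sum_j\pi_{ij}\|\Delta_j\|^2+\frac{\bar\mu^2k}{n}\Big).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\tilde A^0=A^0,\tilde A^1,\dots,\tilde A^T$ be produced by oracle steps, using the same samples as Algorithm~\ref{alg}. Let $\cG_s$ be the event that $\tilde A^0,\dots,\tilde A^s\in\cB$. Let $\cG$ be the event that $\cG_T$ holds and $A^s=\tilde A^s$ for all $s\le T$. Each step uses fresh samples, so our lemmas apply conditionally on the past. By Lemmas~\ref{lem:decode} and~\ref{lem:stay} and a union bound over steps and samples, $\cG$ has very high probability.

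Put $\epsilon^s_i=\E[\|\tilde A^s_i-A^*_i\|^2\one_{\cG_s}]$. The event $\cG_s$ contains $\cG_{s+1}$ and is determined before the samples of step $s$ are drawn. Hence Lemma~\ref{lem:variance} gives
\begin{equation}\label{eq:recursion}
\epsilon^{s+1}_i\le(1-2\tau)\epsilon^s_i+\theta\max_j\epsilon^s_j+\beta .
\end{equation}
Since $\theta=o(1)$, we have $\theta\le\tau$. Taking the maximum over $i$ and iterating,
\[
\max_i\epsilon^s_i\le(1-\tau)^s\delta^2+\beta/\tau .
\]
Substituting this into \eqref{eq:recursion} gives $\epsilon^{s+1}_i\le(1-2\tau)\epsilon^s_i+\theta(1-\tau)^s\delta^2+2\beta$, and so by induction
\[
\epsilon^s_i\le(1-\tau)^s\big(\epsilon^0_i+\theta\delta^2/\tau\big)+\beta/\tau .
\]
Finally, $\cG\subseteq\cG_s$, the two sequences agree on $\cG$, and $\epsilon^s_i\le1$. Therefore
\[
\E\big[\|A^s_i-A^*_i\|^2\mid\cG\big]\le\epsilon^s_i/\Pr[\cG]\le\epsilon^s_i+n^{-\omega(1)},
\]
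which proves both bounds in the theorem. \qed

\section*{Conclusions}

The proof needs tail bounds only at the fixed scale $1/\log n$. Below that scale, the first two moments of an update are enough. The same division of labor may shorten the analysis of other alternating rules. Our argument relies on fresh samples in every step, and it would be interesting to find an equally short one for a single sample that is reused.

\appendix

\section{Bounding All Columns at Once}

Neither appendix is used in the proof above. Theorem~\ref{thm:main}, like the formal theorem of AGMM, bounds an expectation. The same estimates also give a bound with very high probability, in terms of $\mu$.

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:main}, with very high probability, for all $s\le T$,
\[
\max_i\|A^s_i-A^*_i\|\le(1-\tau)^s\delta+O\big(k/n+\mu\sqrt{k/p}\,\log^2n\big).
\]
If $\mu^2=\widetilde O(k)$, the last term is $O(\sqrt{k/n})$ for a suitable $p=\widetilde O(mk)$.
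\end{proposition}

\begin{proof}
Fix $A\in\cB$ and let $\rho=\max_j\|\Delta_j\|$. Apply (M3) to each row of $M_S$ in \eqref{eq:residual}. With very high probability $\|r\|\le R$, where $R=\Theta(\log n)(\sqrt k\rho+\mu k/\sqrt n)$. As in Lemma~\ref{lem:stay}, we may replace $r\sigma_i$ by the $n\times1$ matrix $Z=r\sigma_i\one_{\|r\|\le R}$. It has $\E\|Z\|^2=O(R^2k/m)$, so \eqref{eq:bernstein} gives
\[
\|N_i\|\le O(\log^2n)\big(\rho\sqrt{m/p}+\mu\sqrt{k/p}\big)\le\tau\rho+O\big(\mu\sqrt{k/p}\,\log^2n\big)
\]
with very high probability. Add this to the column bound of Lemma~\ref{lem:mean} and iterate along the oracle sequence. On $\cG$ that sequence stays in $\cB$ and equals the actual one.
\end{proof}

\section{Three Examples}\label{app:examples}

These examples explain the three points noted after Theorem~\ref{thm:intro}. In all of them $m=n$, the nonzero coefficients are independent uniform signs, $C=1$, $\eta=\Theta(n)$, $p=n\operatorname{polylog}(n)$ and $\delta=1/\log^2n$.

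\paragraph{The expectation must exclude a rare event.}
Let $A^*=I$, let $S$ be a uniformly random pair, and let $A^0=(1+\delta)I$. With probability at least $(2n^2)^{-ps}$, every sample in the first $s$ steps equals $u=e_1+e_2$. Along such a run $A^s$ is symmetric and $A^su=a_su$, where
\[
a_0=1+\delta,\qquad a_{s+1}=a_s+2\eta(1-a_s^2)\sgn(a_s).
\]
Thus $|a_1|\ge2$ and $|a_{s+1}|\ge a_s^2$. The unconditional mean square error of the first column is then $\Omega((2n^2)^{-ps}\,2^{2^s})$. For $s=\lceil\log^2n\rceil$ this tends to infinity with $n$.

\paragraph{A column inherits error from the others.}
In the same model take $A^0_1=e_1$, and $A^0_j=(1+\delta)e_j$ for $j\ne1$. A sample with support $\{1,j\}$ has residual $r=-(2\delta+\delta^2)x^*_je_j$. So $r\sigma_1$ has mean zero, and
\[
\E\|A^1_1-A^*_1\|^2=\frac{\eta^2}{p}\cdot\frac2n\,(2\delta+\delta^2)^2=\Theta(\delta^2m/p).
\]
This is far larger than $k/n$, although the first column started with no error.

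\paragraph{Bounds on pairs do not suffice when $\mu$ is large.}
Let $n$ be odd and $k=3$. Match up the columns $2,\dots,n$ of $A^*$ in pairs. Give matched columns inner product $\delta$, and make all other pairs of columns orthogonal, so that $\mu=\delta\sqrt n$. With probability $1/n$ let $S$ consist of $1$ and a random matched pair, and otherwise let $S$ be a uniformly random triple. Then (M1)--(M4) hold.

Start from $A^0=A^*$. The residual $r=-A^*_SG_Sx^*_S$ does not depend on $x^*_1$, so $r\sigma_1$ has mean zero. On supports of the first kind $\|r\|\ge\delta$. Hence $\E\|A^1_1-A^*_1\|^2\ge\eta^2\delta^2/(pn)$, which is again far larger than $k/n$.

\medskip
In the last two examples the error after one step is always at most $\poly(n)$. Conditioning on an event of very high probability therefore does not change either conclusion.

\end{document}
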